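# An asymptotically optimal moving target defense against stealthy sensor attacks on plants with unit-circle poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a control loop can be protected against stealthy sensor attacks when both the controller and the detector may depend arbitrarily on a secret key. The plant is linear and Gaussian with spectral radius one. The attacker reads and rewrites all measurements but does not see the actuator signal. Its payoff is quadratic in the state at the end of a long period, and the defender has only a prior over this payoff. We show that no defense that keeps the plant regulated can asymptotically beat the value of a finite-dimensional Gaussian game in which the attacker is blind to the noise. If the plant is right invertible at its unit-circle poles, a keyed linear controller comes arbitrarily close to this value, at an extra LQG cost that does not grow with the length of the period. For a scalar target, and unless a permanent alarm is optimal, we also find the price among all nonlinear defenses. Coming within $\delta$ of the value costs $(\chi+o(1))\log(1/\delta)$, whenever an explicit constant $\chi$ of the loop is positive and finite. In that setting, randomized detectors alone and i.i.d. watermarks of any fixed power stay bounded away from the value.

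## I. Introduction

An attacker who controls the sensors of a feedback system, and who knows its model, can shape the residual so that the anomaly detector stays silent. The operator must then trade false alarms against the impact of undetected attacks [2]. A moving target defense (MTD) improves this trade-off by making part of the system secret and random.

The secret can be placed inside or outside the loop. Watermarking adds a private signal to the actuator command and pays with control performance at every step [3], [4]. To avoid this loss, Umsonst, Sarıtaş, Dán and Sandberg [1] leave the controller untouched and randomize the detector threshold. They obtain the threshold distribution from a Bayesian game in which the attacker's goal is uncertain.

Each approach optimizes within a chosen architecture. This leaves open how much security any secret at the control station can provide, and how much control performance must be given up for it. We address both questions for plants with integrators or undamped modes, such as tanks with pumped outflow, vehicle positions, and clocks. For these plants, a distortion of the residual with vanishing power can move the state arbitrarily far.

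### A. Contribution

We consider a one-period Bayesian game in the style of [1]. The defender may now choose any keyed nonlinear controller and detector, and the attacker may use any causal strategy. Payoffs are squared seminorms of the final state, and the period length $N$ tends to infinity.

1. **The limit (Theorem 1).** No defense that keeps the plant regulated does asymptotically better than the value $V_N^*$ of a static Gaussian game. If the plant is right invertible at its unit-circle poles, an explicit defense approaches $V_N^*$ exponentially fast in its *total* extra control cost per period. The cost per step therefore vanishes.

2. **The price (Theorem 2).** For a scalar target and a nontrivial false-alarm cost, we identify a constant $\chi$. If $0<\chi<\infty$, the smallest gap to the limit under a control budget $E$ is $\exp(-(1+o(1))E/\chi)$. If $\chi=\infty$, no budget of order $o(N)$ closes the gap.

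3. **Existing architectures (Corollary 1).** In the same scalar setting, a secret that is used only in the detector leaves a positive gap, whatever the detector. If $\chi>0$, so does an i.i.d. watermark of any fixed power, although its cost grows linearly in $N$.

### B. Related Work

Optimal randomized detectors against strategic attackers are characterized for static classification by Dritsoula *et al.* [6] and, with several attacker types, by Loiseau and Roussillon [7]. As in [1], the defender in these games does not act on the process that generates the data. Defenses that modify the plant or its sensors, as in [5], lie outside our model.

Satchidanandan and Kumar [4] observe that a private excitation prevents a malicious sensor from isolating the process noise. They prove that attacks passing their tests have zero asymptotic distortion power. Our defense builds on their observation. However, the attacks that determine our game have bounded total energy, so a zero-power guarantee does not exclude them.

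Watermarks are optimized against the LQG cost in [8], [9] for prescribed attack models, and [8] finds optimal watermarks concentrated at a single frequency. A watermark design against a stealthy attacker appears in [10]. Umsonst and Sandberg [11] inject noise to keep the controller state confidential. To our knowledge, neither the value of the game over all keyed controllers and detectors nor the minimal cost of approaching it was known.

The vulnerability of plants that are not asymptotically stable goes back to [12], and detector-independent bounds by change of measure appear in [13]. We also use the sign-flip attack of Guo *et al.* [14]. The idea of transmitting only the receiver's current estimation error is due to Schalkwijk and Kailath [15]. The convexity of Bayes acceptance regions for Gaussian shifts is classical [16].

### C. Notation

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $^*$ denotes the conjugate transpose. A sequence $Y(0),\dots,Y(N-1)$ is identified with its vertical stack $Y$. Expectation and probability without attack are $\mathbb E_0$ and $\mathbb P_0$, and $\|Y\|_2^2=\mathbb E_0|Y|^2$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, possibly along a subsequence. Positive constants $c,c'$ do not depend on $N$ and may change between statements.

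## II. System Model

### A. Plant and Controller Model

During the period $k=0,\dots,N-1$, the plant obeys
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),$$
where $x(k)\in\mathbb R^{n_x}$. The noises $w$ and $v$ are independent, white, zero-mean and Gaussian, with covariances $\Sigma_w$ and $\Sigma_v\succ0$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $(C,A)$ is detectable. The spectral radius of $A$ is one, and every unit-circle mode is controllable from $\Sigma_w^{1/2}$.

Let $P$ and $L$ be the error covariance and gain of the steady-state Kalman predictor, so that $A-LC$ is Schur stable. Put $\Sigma=CPC^T+\Sigma_v$ and $G=L\Sigma^{1/2}$. The initial state $x(0)\sim\mathcal N(0,P)$ is independent of the noise. From the received measurements $\tilde y$, the defender computes
$$\hat x(k+1)=A\hat x(k)+Bu(k)+Gr(k),\qquad r(k)=\Sigma^{-1/2}\big(\tilde y(k)-C\hat x(k)\big),\tag{1}$$
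with $\hat x(0)=0$.

Nominal performance is measured by an LQ cost with input weight $R_u\succ0$. Its stabilizing Riccati solution $P_c$ is also the terminal weight, and its optimal gain is $K$. We write an arbitrary input as $u=-K\hat x+d$. By the usual completion of squares, the cost exceeds that of the LQG controller by
$$\mathcal E=\sum_{k=0}^{N-1}\mathbb E_0\big[d(k)^TWd(k)\big],\qquad W=R_u+B^TP_cB .$$
Moreover, (1) gives $\tilde y=F_rr+F_dd$ with the stable transfer matrices
$$F_r(z)=\Sigma^{1/2}+C(zI-A+BK)^{-1}G,\qquad F_d(z)=C(zI-A+BK)^{-1}B.\tag{2}$$

### B. Defender Model

**Definition 1.** A *defense* consists of:

- a random key $\omega$, independent of $x(0)$ and the noise;
- measurable control laws $u(k)=u_k(\omega,\tilde y(0),\dots,\tilde y(k-1))$;
- a measurable decision $S=S(\omega,\tilde y)\in\{0,1\}$, where $S=1$ means that no alarm is raised during the period.

This includes stateful detectors, random thresholds, watermarks, and secret switching between controllers. The defenses of [1] have $d=0$.

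### C. Attacker Model

**Assumption 2.** The attacker knows the model and the defense, but observes neither $\omega$ nor $u$. It sends $\tilde y(k)=y(k)+y_a(k)$, where $y_a(k)$ is any measurable function of $y(0),\dots,y(k)$ and independent private randomness.

Let $\mathcal U$ be the set of unit-circle eigenvalues of $A$. Let $\Pi_\lambda$ be the spectral projector of $\lambda\in\mathcal U$, and put $\Pi=\sum_{\lambda\in\mathcal U}\Pi_\lambda$. The possible targets of the attack are the entries of $Hx(N)$, for a fixed matrix $H$ with $p:=\operatorname{rank}(H\Pi)\ge1$. Define
$$\Theta(k)=-\big(H\Pi A^{N-1-k}G\big)^T,\qquad \sigma_N=\|\Theta\|,\qquad \zeta=Hx(N)/\sigma_N .$$
Thus $\sigma_N$ is the scale on which the target would drift if the loop were open.

**Assumption 3.** The attacker has one of finitely many types $\phi$, with prior probabilities $\pi_\phi>0$. Type $\phi$ receives the payoff $\mathbb E[S\,\|\zeta\|_\phi^2]$, where $\|\cdot\|_\phi$ is a fixed seminorm.

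### D. Discussion of the System Model

Seminorms cover a single state, the maximum over several states, and the zero payoff of an absent attacker. These are the objectives used in [1], except that we evaluate them on the realized state instead of its mean. As in [1], the attack is confined to one period, and an alarm at any time in that period cancels the payoff. Seeing alarms is therefore of no use to the attacker.

A controller that ignores its sensors is immune to sensor attacks, so a lower bound needs a minimal performance requirement.

**Definition 2.** A sequence of defenses, indexed by $N$, is *regulating* if $\mathbb E_0|Hx(N)|^2=o(\sigma_N^2)$.

Since $A-BK$ is stable, $\mathbb E_0|x(N)|^2=O(1+\mathcal E)$. Hence every sequence with $\mathcal E=o(\sigma_N^2)$ is regulating. So is every sequence with bounded state variance, because $\sigma_N\to\infty$ by Lemma 1 below.

## III. Problem Formulation

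A defense incurs the cost
$$\mathfrak c=c_F\,\mathbb P_0(S=0)+\sum_\phi\pi_\phi\sup_{\text{attacks}}\mathbb E\big[S\,\|\zeta\|_\phi^2\big].$$
The false-alarm cost $c_F>0$ is measured in the same normalized unit as the payoff and is held fixed. Let $V_N(E)$ be the infimum of $\mathfrak c$ over all defenses with $\mathcal E\le E$. In particular, $V_N(0)$ is the best cost achievable with the LQG controller and any randomized detector.

**Problem 1.** For long periods, find the smallest cost of a regulating defense, and construct a defense that approaches it.

**Problem 2.** Find the control budget $E$ needed to come within $\delta$ of this cost.

## IV. Gaussian Game Formulation

In this section, we reduce the attack to a $p$-dimensional shift and derive a lower bound for all regulating defenses.

We say that a real matrix sequence $Y$ *has envelopes* $Y_\lambda$ if
$$Y(k)=N^{-1/2}\sum_{\lambda\in\mathcal U}\lambda^kY_\lambda(k/N)$$
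up to a remainder whose stack has norm $O(N^{-1/2})$. Envelopes are functions on $[0,1]$ that may depend on $N$. They must be bounded and Lipschitz uniformly in $N$, and satisfy $Y_{\bar\lambda}=\overline{Y_\lambda}$.

Let $m$ be the largest integer such that $H_\lambda:=H\Pi_\lambda(A-\lambda I)^{m-1}$ is nonzero for some $\lambda\in\mathcal U$.

**Lemma 1.**

(a) If $Y$ and $Y'$ have envelopes, then, uniformly in $0\le t_1\le t_2\le1$,
$$\sum_{t_1N\le k<t_2N}Y(k)^TY'(k)=\sum_\lambda\int_{t_1}^{t_2}Y_\lambda^*Y'_\lambda\,dt+O(N^{-1/2}).$$

(b) $\sigma_N^2$ has exact order $N^{2m-1}$. For $N\ge n_x$, we can write $\Theta=\sigma_N\Phi M^T$ with $\Phi^T\Phi=I_p$ and $\|M\|=1$, and $\Phi$ has envelopes.

(c) If $H$ is a single row, we can take $M=1$ and
$$\Phi_\lambda(t)=\gamma(1-t)^{m-1}\vartheta_\lambda g_\lambda,\qquad g_\lambda=\frac{(H_\lambda G)^*}{\big(\sum_{\lambda'}|H_{\lambda'}G|^2\big)^{1/2}},$$
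where $\gamma=\sqrt{2m-1}$ and $\vartheta_\lambda=-\lambda^{m-N}$.

*Proof.* In (a), terms with equal frequencies are Riemann sums. Terms with distinct frequencies are $O(1/N)$ by summation by parts. The remainders contribute $O(N^{-1/2})$ by the Cauchy–Schwarz inequality.

No left eigenvector of $A$ with eigenvalue in $\mathcal U$ annihilates $G$, since it would be a left eigenvector of the stable matrix $A-LC$ with the same eigenvalue. The unit-circle part of $(A,G)$ is therefore controllable, and $\Theta$ has rank $p$ for $N\ge n_x$. A singular value decomposition gives the factorization.

The nonzero rows of $H_\lambda$ are left eigenvectors, so some $H_\lambda G$ is nonzero. By the Jordan form, $N^{1/2-m}\Theta$ has the envelopes
$$\vartheta_\lambda(1-t)^{m-1}(H_\lambda G)^*/(m-1)!\,.$$
Together with (a), this gives the order of $\sigma_N$ and proves (c).

In general, the Jordan form shows that $\Phi(k)=N^{-1/2}\sum_\lambda\lambda^k\Phi_\lambda(k/N)$ exactly, with polynomials $\Phi_\lambda$ of degree less than $n_x$. Let $q_N$ be the norm of their coefficient vector. Applying (a) to $\Phi/q_N$, and using the equivalence of norms on these polynomials, gives $p/q_N^2\ge c-o(1)$. Hence $q_N$ is bounded, and the $\Phi_\lambda$ are envelopes. ∎

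**Lemma 2.** There are i.i.d. standard Gaussian vectors $\nu(k)$, determined by $x(0)$, $w$ and $v$ alone, such that $a:=r-\nu$ has the following properties.

(a) The signals $a$ and $y_a$ determine each other causally through
$$b(k+1)=Ab(k)+Ga(k),\quad b(0)=0,\qquad y_a(k)=Cb(k)+\Sigma^{1/2}a(k).\tag{3}$$

(b) Under every attack,
$$\zeta=M\Phi^Ta+\eta+\eta',\qquad \eta=\frac H{\sigma_N}\Big(\hat x(N)-\sum_k(I-\Pi)A^{N-1-k}Gr(k)\Big),\tag{4}$$
where $\eta'$ does not depend on the strategies and $\mathbb E|\eta'|^2=O(1/N)$.

(c) The quantities $\tilde y$, $S$ and $\eta$ are functions of $(\omega,r)$, and these functions do not depend on the attack. Further, $\|\eta\|_2^2=O((1+\mathcal E)/N)$, and $\|\eta\|_2\to0$ for every regulating sequence.

*Proof.* Run (1) with the applied input $u$ and the true measurement $y$. Call its state $\hat x^\circ$ and its residual $\nu$. The error $\tilde x=x-\hat x^\circ$ satisfies
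$$\tilde x(k+1)=(A-LC)\tilde x(k)+w(k)-Lv(k).$$
Thus $\tilde x$ and $\nu$ are the usual Kalman error and normalized innovation, regardless of the strategies. Setting $b=\hat x-\hat x^\circ$ gives (3).

Next, $x(N)=\hat x(N)+\tilde x(N)-b(N)$ and $-H\Pi b(N)=\Theta^Ta$. This gives (4) with
$$\eta'=\frac H{\sigma_N}\Big(\tilde x(N)+\sum_k(I-\Pi)A^{N-1-k}G\nu(k)\Big).$$
The bracket has bounded variance because $(I-\Pi)A^j$ decays exponentially.

Finally, given $\omega$, the recursion (1) recovers $u$, $\hat x$ and $\tilde y$ from $r$. Without attack, $r=\nu$ and $\|\hat x(N)\|_2^2=O(1+\mathcal E)$. Also $\|H\hat x(N)\|_2\le\|Hx(N)\|_2+O(1)$. These bounds give (c). ∎

Our lower bounds use only the following attacks. An attack is *simple with radius $R$* if, for some $n\ge0$, it has $a(k)=0$ for $k<n$, the rest of $a$ is determined by $y(0),\dots,y(n-1)$, and $|a|\le R$. By (3), such an attack can be carried out without knowing $u$.

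**Lemma 3.** Under a simple attack, the law of $(\omega,r)$ has density $\exp(a^Tr-|a|^2/2)$ with respect to its nominal law. Each moment of this density is bounded in terms of $R$. For a regulating sequence and fixed $R$, uniformly over these attacks,
$$\mathbb E\big[S\|\zeta\|_\phi^2\big]\ge\mathbb E\big[S\|M\Phi^Ta\|_\phi^2\big]-o(1).$$

*Proof.* Conditionally on $\omega$ and $r(0),\dots,r(n-1)$, the remaining residuals are standard Gaussian vectors shifted by a fixed vector. This gives the density, whose $j$th moment is at most $e^{j(j-1)R^2/2}$.

By the Cauchy–Schwarz inequality, $\mathbb E|\eta|\le e^{R^2/2}\|\eta\|_2\to0$. The claim now follows from (4) and the inequality $\|z+z'\|_\phi^2\ge\|z\|_\phi^2-2\|z\|_\phi\|z'\|_\phi$. ∎

The attack $a=\Phi\mu$ shifts the statistic $\Phi^Tr$ by $\mu$ and the target by about $M\mu$. This suggests the following *Gaussian game*. Let $Z\sim\mathcal N(0,I_p)$ and $f_\phi(\mu)=\|M\mu\|_\phi^2$. The attacker chooses $\mu$ without seeing $Z$. The defender sees $Z+\mu$ and accepts with probability $T(Z+\mu)$. The value is
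$$V_N^*=\inf_{T:\mathbb R^p\to[0,1]}\Big\{c_F\big(1-\mathbb E\,T(Z)\big)+\sum_\phi\pi_\phi\sup_\mu f_\phi(\mu)\,\mathbb E\,T(Z+\mu)\Big\}.\tag{5}$$
It satisfies $V_N^*\le c_F$ and depends on $N$ only through $M$.

**Proposition 1.** The Gaussian game has a saddle point. If $q_\phi$ are the attacker's equilibrium distributions and
$$\ell(z)=\sum_\phi\pi_\phi\int f_\phi(\mu)\,e^{\mu^Tz-|\mu|^2/2}\,q_\phi(d\mu),$$
then $V_N^*=\mathbb E\min\{c_F,\ell(Z)\}$. Up to null sets, the only optimal test is the indicator of the convex set $\mathcal K=\{\ell\le c_F\}$.

*Proof.* Against arbitrary distributions $q_\phi$, the cost of $T$ is $c_F+\mathbb E[T(Z)(\ell(Z)-c_F)]$. Its minimum over $T$ is $\mathbb E\min\{c_F,\ell(Z)\}$.

The tests form a convex, weak\* compact subset of $L^\infty$. For finitely supported $q_\phi$, the cost is affine in each player's strategy and weak\* continuous in $T$. The minimax theorem [17] therefore shows that (5) is attained and equals $\sup_q\mathbb E\min\{c_F,\ell(Z)\}$.

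For fixed $z$, the integrand in $\ell(z)$ is continuous and vanishes as $|\mu|\to\infty$. By bounded convergence, a vague limit of a maximizing sequence attains the supremum. Any lost mass can be placed at $\mu=0$.

The function $\ell$ is convex and real analytic. Since $f_\phi(0)=0$, it is either identically zero or has a positive Laplacian. Hence $\{\ell=c_F\}$ is a null set, and the defender's best response is unique. ∎

**Proposition 2.** Every regulating sequence of defenses satisfies $\mathfrak c\ge V_N^*-o(1)$.

*Proof.* Let type $\phi$ draw $\mu$ from $q_\phi$ and play $a=\Phi\mu$ if $|\mu|\le R$, and $a=0$ otherwise. Let $\ell_R$ be $\ell$ with the integrals restricted to $|\mu|\le R$. Without attack, $Z=\Phi^Tr$ is standard Gaussian. Lemma 3 gives
$$\mathfrak c\ge c_F+\mathbb E_0\big[S(\ell_R(Z)-c_F)\big]-o(1)\ge\mathbb E\min\{c_F,\ell_R(Z)\}-o(1).\tag{6}$$
Moreover,
$$0\le\ell(z)-\ell_R(z)\le c\sup_{|\mu|>R}|\mu|^2e^{\mu^Tz-|\mu|^2/2}.$$
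This bound is independent of $N$ and tends to zero pointwise as $R\to\infty$. By bounded convergence, the last expectation in (6) tends to $V_N^*$ uniformly in $N$. ∎

## V. An Asymptotically Optimal MTD

An attacker who reads the sensors can learn about $Z$, so it has more options than in the Gaussian game. We now construct a defense that removes this advantage.

### A. An Illustrative Example

We first describe the idea informally for a scalar integrator. Here $|\Phi(k)|=N^{-1/2}$, so $Z$ is the normalized sum of the innovations. Suppose that the controller adds a secret offset $\Phi(k)\xi$, with $\xi\sim\mathcal N(0,\rho)$, to the innovation seen by the attacker. The attacker then learns about $Z$ only through $Z+\xi$, which says little if $\rho$ is large.

Holding this offset has a cost proportional to $\rho$. However, the part of $\xi$ that the attacker has already estimated hides nothing, and the controller can remove it. At time $tN$, the remaining variance is $\rho/(1+\rho t)$. Its integral over the period is only $\log(1+\rho)$.

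### B. Blinding the Attacker

A *mask* is a triple of deterministic matrix sequences $(X,D,\Psi)$, each with $p$ columns, such that $X(0)=0$ and
$$X(k+1)=(A-BK)X(k)+BD(k)-G\Psi(k),\qquad CX(k)=\Sigma^{1/2}\Psi(k).\tag{7}$$
Given a mask and $\rho>0$, the defender draws the key $\xi\sim\mathcal N(0,\rho I_p)$ and applies
$$u(k)=-K\hat x(k)+D(k)\big(\xi-\hat\xi(k)\big),\tag{8}$$
where
$$\hat\xi(k)=Q(k)\sum_{j<k}\Psi(j)^T\big(r(j)+\Psi(j)\xi\big),\qquad Q(k)=\Big(\rho^{-1}I+\sum_{j<k}\Psi(j)^T\Psi(j)\Big)^{-1}.$$
The detector will check whether the final estimate $\hat\xi(N)$ reproduces the key. The next lemma is exact for every $N$.

**Lemma 4.** Under (8) and any attack,
$$Q(N)^{-1/2}\big(\hat\xi(N)-\xi\big)=Z'+\mu,\qquad \mu:=Q(N)^{1/2}\Psi^Ta,$$
where $Z'\sim\mathcal N(0,I_p)$ is independent of the whole attack sequence $a$. Furthermore,
$$\mathcal E=\sum_k\operatorname{tr}\big(D(k)^TWD(k)Q(k)\big).$$

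*Proof.* Put $\bar\nu=\nu+\Psi\xi$ and $\bar x=\hat x-X\xi$. From (1), (3), (7) and (8),
$$\bar x(k+1)=(A-BK)\bar x(k)-BD(k)\hat\xi(k)+G\big(\bar\nu(k)+a(k)\big),$$
$$y(k)=C\big(\bar x(k)-b(k)\big)+\Sigma^{1/2}\bar\nu(k).$$
The estimate $\hat\xi(k)$ is a function of the past values of $\bar\nu+a$. By induction on $k$, both $y$ and $a$ are functions of $\bar\nu$ and the attacker's private randomness.

The stated identity holds with $Z'=Q(N)^{1/2}(\Psi^T\nu-\xi/\rho)$, which has covariance $I_p$. The vectors $\bar\nu$ and $Z'$ are jointly Gaussian, and
$$\mathbb E\big[(\nu+\Psi\xi)(\Psi^T\nu-\xi/\rho)^T\big]=\Psi-\Psi=0 .$$
Thus $Z'$ is independent of $\bar\nu$ and the private randomness, and hence of $a$.

Without attack, $\hat\xi(k)$ is the conditional mean of $\xi$ given the past of $\bar\nu$, with error covariance $Q(k)$. This gives $\mathcal E$. ∎

It remains to find a cheap mask with $\Psi\approx\Phi$.

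**Lemma 5.** Suppose there are envelopes $D_\lambda$ and a constant $\kappa\ge0$ such that, on $[0,1]$,
$$F_d(\lambda)D_\lambda=F_r(\lambda)\Phi_\lambda,\qquad \sum_\lambda D_\lambda^*WD_\lambda\preceq\kappa\sum_\lambda\Phi_\lambda^*\Phi_\lambda .\tag{9}$$
Then, for every fixed $\rho>0$, there are defenses of the form (8) with
$$\mathcal E\le\kappa p\log(1+\rho)+o(1),\qquad \mathfrak c\le(1+1/\rho)V_N^*+o(1).$$

*Proof. The mask.* Let $X_\lambda=(\lambda I-A+BK)^{-1}(BD_\lambda-G\Phi_\lambda)$. By (2) and (9), $CX_\lambda=\Sigma^{1/2}\Phi_\lambda$, and therefore
$$\lambda X_\lambda=(A-LC)X_\lambda+B(D_\lambda-KX_\lambda).$$
Define $U(k)=N^{-1/2}\sum_\lambda\lambda^k(D_\lambda-KX_\lambda)(k/N)$. With $X(0)=0$, set
$$X(k+1)=(A-LC)X(k)+BU(k),\qquad \Psi=\Sigma^{-1/2}CX,\qquad D=U+KX .$$
These sequences satisfy (7) exactly.

The difference $X(k)-N^{-1/2}\sum_\lambda\lambda^kX_\lambda(k/N)$ obeys a stable recursion with initial value $O(N^{-1/2})$ and input $O(N^{-3/2})$. Hence $X$, $D$ and $\Psi$ have the envelopes $X_\lambda$, $D_\lambda$ and $\Phi_\lambda$. In particular, $\|\Psi-\Phi\|=O(N^{-1/2})$.

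*The control cost.* Let
$$\bar Q(t)=\Big(\rho^{-1}I+\sum_\lambda\int_0^t\Phi_\lambda^*\Phi_\lambda\Big)^{-1}.$$
By Lemma 1(a), $Q(k)=\bar Q(k/N)+o(1)$ uniformly in $k$, and $\bar Q(1)^{-1}=(1+1/\rho)I+o(1)$. Lemma 4, Lemma 1(a) and (9) then give
$$\mathcal E=\int_0^1\operatorname{tr}\Big(\sum_\lambda D_\lambda^*WD_\lambda\bar Q\Big)dt+o(1)\le\kappa\int_0^1\frac d{dt}\log\det\bar Q^{-1}\,dt+o(1).$$
The right side equals $\kappa p\log(1+\rho)+o(1)$.

*The detector.* Let $\Delta=\Phi-\sqrt{1+1/\rho}\,\Psi Q(N)^{1/2}$, so that $\|\Delta\|=O(N^{-1/2})$. Set $S=1$ if and only if
$$Q(N)^{-1/2}\big(\hat\xi(N)-\xi\big)\in\mathcal K\qquad\text{and}\qquad|\eta+M\Delta^Tr|\le N^{-1/4}.\tag{10}$$
By Lemma 2(c), $\|\eta+M\Delta^Tr\|_2^2=O(1/N)$. Chebyshev's inequality gives
$$\mathbb P_0(S=0)\le\mathbb P(Z\notin\mathcal K)+O(N^{-1/2}).$$

*The payoff.* Under any attack, (4) can be written as
$$\zeta=\sqrt{1+1/\rho}\,M\mu+(\eta+M\Delta^Tr)+(\eta'-M\Delta^T\nu).$$
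The second term has norm at most $N^{-1/4}$ when $S=1$. The third has mean square $O(1/N)$. Since $Z'$ and $\mu$ are independent,
$$\mathbb E[Sf_\phi(\mu)]\le v_\phi:=\sup_{\mu'}f_\phi(\mu')\,\mathbb P(Z+\mu'\in\mathcal K),$$
and $v_\phi\le c_F/\pi_\phi$. By Minkowski's inequality, the payoff of type $\phi$ is at most $(1+1/\rho)v_\phi+O(N^{-1/4})$, uniformly over all attacks. The claim follows because $V_N^*=c_F\mathbb P(Z\notin\mathcal K)+\sum_\phi\pi_\phi v_\phi$. ∎

### C. The Value of the Game (Problem 1)

We call the plant *right invertible at its unit-circle poles* if
$$\begin{bmatrix}A-\lambda I&B\\ C&0\end{bmatrix}\ \text{has full row rank for every }\lambda\in\mathcal U.\tag{11}$$
State feedback does not change this rank, so (11) says that each $F_d(\lambda)$ has full row rank.

**Theorem 1.** Let Assumptions 1–3 hold. Every regulating sequence of defenses has cost at least $V_N^*-o(1)$. If (11) holds, there is a constant $\bar\chi>0$ such that, for every fixed $E>0$,
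$$V_N^*-o(1)\ \le\ V_N(E)\ \le\ \frac{V_N^*}{1-e^{-E/\bar\chi}}+o(1).$$
In particular, under (11), $V_N(E_N)-V_N^*\to0$ whenever $E_N\to\infty$ and $E_N=o(\sigma_N^2)$.

*Proof.* The lower bounds are Proposition 2. For the upper bound, let
$$J_\lambda=\big(F_d(\lambda)W^{-1/2}\big)^\dagger F_r(\lambda),$$
where $\dagger$ denotes the pseudoinverse. Then (9) holds with $D_\lambda=W^{-1/2}J_\lambda\Phi_\lambda$ and any positive $\kappa\ge\max_\lambda\|J_\lambda\|^2$. Put $\bar\chi=\kappa p$.

For $\rho<e^{E/\bar\chi}-1$, the defense of Lemma 5 meets the budget for large $N$. Letting $\rho$ increase to this bound gives the upper bound. The last claim follows from the monotonicity of $V_N$ and from $V_N^*\le c_F$. ∎

**Remark 1.** The controller (8) depends on neither the prior nor the seminorms. They enter only through the deterministic set $\mathcal K$ in (10). Once the key is in the loop, no random threshold is needed.

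**Remark 2.** The attacker does not influence the false-alarm term, so the game is strategically zero-sum. For large $\rho$, $R$ and $N$, the defense (8), (10) and the attack of Proposition 2 therefore form an approximate Bayesian Nash equilibrium of the budget-constrained game.

## VI. The Price of an Optimal MTD

We now show that the logarithmic cost in Lemma 5 is necessary, and we find its constant.

### A. Scalar Targets

In this section, $H$ is a single row. All seminorms are then multiples of the absolute value. We assume that they are not all zero and rescale the costs so that $\sum_\phi\pi_\phi\|1\|_\phi^2=1$. The types merge into one, with $f(\mu)=\mu^2$, and $V^*=V_N^*$ does not depend on $N$.

**Assumption 4.** The target is scalar and, after this rescaling, $c_F>2/e$.

The second condition only excludes a trivial game. If $c_F\le2/e$, the attack $\mu=\pm\sqrt2$ gives $\ell\ge c_F$ everywhere, and a permanent alarm is optimal. If $c_F>2/e$, accepting on a short interval $[-h,h]$ costs $c_F-h\sqrt{2/\pi}\,(c_F-2/e)+o(h)$, so $V^*<c_F$.

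By concavity and symmetry, the distribution in Proposition 1 can be taken symmetric. Thus $\mathcal K=[-h,h]$ with $0<h<\infty$. The even function $\mu^2\,\mathbb P(|Z+\mu|\le h)$ is strictly log-concave on $(0,\infty)$, so it has exactly two maximizers $\pm\mu_*$. Consequently,
$$\ell(z)=\mu_*^2e^{-\mu_*^2/2}\cosh(\mu_*z),\qquad \ell(h)=c_F,$$
$$V^*=c_F\,\mathbb P(|Z|>h)+\mu_*^2\,\mathbb P(|Z+\mu_*|\le h).\tag{12}$$

With $g_\lambda$ from Lemma 1(c), define
$$\chi=\sum_{\lambda\in\mathcal U}\min\big\{d^*Wd:\ F_d(\lambda)d=F_r(\lambda)g_\lambda\big\}\in[0,\infty],\tag{13}$$
where $d$ ranges over complex vectors and $\min\emptyset=\infty$. Condition (11) implies $\chi<\infty$.

### B. Leakage and Its Cost

The attacker would like to know which of the shifts $\pm\mu_*$ is more likely to pass the test. With $Z=\Phi^Tr$, define
$$\psi(z)=\mathbf 1_{\{|z-\mu_*|\le h\}}-\mathbf 1_{\{|z+\mu_*|\le h\}},\qquad \mathcal L=\mathbb E_0\Big|\,\mathbb E_0\big[\psi(Z)\mid\tilde y(k),\,k<N/2\big]\Big| .$$
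The function $\psi$ is odd and nonnegative on $(0,\infty)$, and $\psi_1:=\mathbb E_0[Z\psi(Z)]>0$. We first show that a good defense must keep the *leakage* $\mathcal L$ small.

**Lemma 6.** For each $\theta\in(0,1/2)$, there is a constant $c_\theta$ with the following property. If a regulating sequence has $\limsup\mathfrak c\le V^*+\delta$ with $0<\delta\le1$, then $\limsup\mathcal L\le c_\theta\delta^\theta$.

*Proof.* Let $S^*=\mathbf 1_{\{|Z|\le h\}}$. The first inequality in (6), with $R=\mu_*$, gives
$$\mathfrak c\ge V^*+\mathbb E_0\big[\,|S-S^*|\,|\ell(Z)-c_F|\,\big]-o(1).$$
Since $\ell$ is increasing in $|z|$ and $\ell'(h)>0$, we have $\mathbb P_0(|\ell(Z)-c_F|\le\sqrt\delta)\le c\sqrt\delta$. Markov's inequality on the complementary event yields
$$\mathbb P_0(S\ne S^*)\le c'\sqrt\delta+o(1).\tag{14}$$

Now let the attacker only listen while $k<N/2$. It then chooses $\varsigma\in\{-1,1\}$ with sign opposite to the conditional mean in $\mathcal L$, and plays
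$$a(k)=\frac{\varsigma\mu_*\Phi(k)}{\sum_{j\ge N/2}|\Phi(j)|^2},\qquad k\ge N/2 .$$
The denominator tends to $2^{1-2m}$, so this attack is simple with a fixed radius. It has $\Phi^Ta=\varsigma\mu_*$. The joint law of $\Phi^T\nu$ and the first half of the measurements is the nominal one. Hence, under this attack,
$$\mathbb P(S^*=1)=\mathbb P\big(|\Phi^T\nu+\varsigma\mu_*|\le h\big)=\mathbb P_0(|Z+\mu_*|\le h)+\mathcal L/2 .$$
By Lemma 3 and Hölder's inequality, $\mathbb P(S\ne S^*)\le c\,\mathbb P_0(S\ne S^*)^{2\theta}$, with $c$ depending on $\theta$. Combining Lemma 3, (12) and (14), we obtain
$$\mathfrak c\ge V^*+\mu_*^2\mathcal L/2-c'\delta^\theta-o(1).$$
Since $\delta\le\delta^\theta$, the claim follows. ∎

Next, we show that small leakage requires a fixed amount of control effort on each of many time scales.

**Lemma 7.** Let $\chi>0$ and $\varepsilon\in(0,1)$. There are $t_0\in(0,1/2]$ and $c_0>0$ such that the following holds for every fixed $t\in(0,t_0]$ and every sequence of defenses with $\limsup\mathcal L\le c_0\sqrt t$. Let $\mathcal I=\{k:(1-\varepsilon)tN\le k<tN\}$, and let $\mathcal E_{\mathcal I}$ be the part of $\mathcal E$ spent on $\mathcal I$.

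(a) If $\chi<\infty$ and $\mathcal E$ is bounded, then $\liminf\mathcal E_{\mathcal I}\ge\varepsilon(1-\varepsilon)\chi$.

(b) If $\chi=\infty$, then $\liminf\mathcal E/N>0$.

*Proof. A statistic for the attacker.* There are vectors $s_\lambda$, with $s_{\bar\lambda}=\overline{s_\lambda}$, such that
$$\sum_\lambda s_\lambda^*F_r(\lambda)g_\lambda=1,\qquad \sum_\lambda s_\lambda^*F_d(\lambda)W^{-1}F_d(\lambda)^*s_\lambda=\frac1\chi .\tag{15}$$
If $\chi<\infty$, the minimizers in (13) can be written as $\chi W^{-1}F_d(\lambda)^*s_\lambda$ by the Lagrange conditions, and (15) follows. If $\chi=\infty$, some $F_r(\lambda)g_\lambda$ lies outside the range of $F_d(\lambda)$. We then choose the $s_\lambda$ orthogonal to these ranges and scale them to satisfy the first equation.

Define
$$s(k)=N^{-1/2}\sum_\lambda\lambda^k\vartheta_\lambda s_\lambda,\qquad Y=\sum_{k\in\mathcal I}s(k)^T\tilde y(k).$$
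Without attack, (2) gives $Y=\alpha^T\nu+\beta^Td$. Here $\alpha$ and $\beta$ are deterministic, and are obtained by applying the adjoints of $F_r$ and $F_d$ to $s\mathbf 1_{\mathcal I}$. They vanish for $k\ge tN$.

The impulse responses of both filters decay exponentially. Hence, up to remainders of norm $O(N^{-1/2})$ from the two ends of $\mathcal I$,
$$\alpha(k)=\frac{\mathbf 1_{\mathcal I}(k)}{\sqrt N}\sum_\lambda\lambda^k\vartheta_\lambda F_r(\lambda)^*s_\lambda,\qquad \beta(k)=\frac{\mathbf 1_{\mathcal I}(k)}{\sqrt N}\sum_\lambda\lambda^k\vartheta_\lambda F_d(\lambda)^*s_\lambda .\tag{16}$$
Lemma 1 and (15) give, with $c$ independent of $t$,
$$|\alpha|^2\le ct+o(1),\qquad \alpha^T\Phi\ge\gamma\varepsilon t(1-t)^{m-1}-o(1).\tag{17}$$

*What is determined by time $tN$.* Let $\bar\psi=\mathbb E_0[\psi(Z)\mid\omega,\ \nu(k),\,k<tN]$, and let
$$\tau=\sum_{k<tN}|\Phi(k)|^2\le\gamma^2t+o(1).$$
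Expand $\psi$ in orthonormal Hermite polynomials with coefficients $\psi_j$. Then $\psi_0=0$ and $\sum_j\psi_j^2\le1$, so
$$\|\bar\psi\|_2^2=\sum_{j\ge1}\psi_j^2\tau^j\le\psi_1^2\tau+\tau^2 .\tag{18}$$
Since $\alpha^T\nu$ and $Z$ are jointly Gaussian,
$$\mathbb E_0[\alpha^T\nu\,\bar\psi]=\mathbb E_0[\alpha^T\nu\,\psi(Z)]=\psi_1\,\alpha^T\Phi .$$

*The input must cancel this correlation.* Let $\operatorname{sat}$ denote saturation at $\pm\Lambda\sqrt t$. Given $\varepsilon'>0$, by (17) we can choose $\Lambda$, independent of $t$, such that $\|\alpha^T\nu-\operatorname{sat}(\alpha^T\nu)\|_2\le\varepsilon'\sqrt t$ for large $N$. The variable $Y$ is a function of the measurements before $tN\le N/2$, and saturation is 1-Lipschitz. Therefore
$$\Lambda\sqrt t\,\mathcal L\ \ge\ \mathbb E_0[\operatorname{sat}(Y)\psi(Z)]=\mathbb E_0[\operatorname{sat}(Y)\bar\psi]\ \ge\ \psi_1\alpha^T\Phi-\big(\varepsilon'\sqrt t+\|\beta^Td\|_2\big)\|\bar\psi\|_2 .$$
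Inserting (17), (18) and the bound on $\mathcal L$ gives
$$\liminf\frac{\|\beta^Td\|_2}{\sqrt t}\ge\frac{\varepsilon(1-t)^{m-1}-\Lambda c_0/(\psi_1\gamma)}{\sqrt{1+\gamma^2t/\psi_1^2}}-\varepsilon' .$$
Choose first $\varepsilon'$, and then $t_0$ and $c_0$, so small that the right side is at least $\varepsilon\sqrt{1-\varepsilon}$.

In case (a), (15), (16) and the Cauchy–Schwarz inequality give $\|\beta^Td\|_2^2\le(\varepsilon t/\chi)\mathcal E_{\mathcal I}+o(1)$. In case (b), the main term of $\beta$ vanishes, so $\|\beta^Td\|_2^2=O(\mathcal E/N)$. Both claims follow. ∎

### C. The Sharp Price (Problem 2)

**Theorem 2.** Let Assumptions 1–4 hold.

(a) If $0<\chi<\infty$, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that, for all $E>0$,
$$V^*+c_\epsilon\,e^{-(1+\epsilon)E/\chi}\ \le\ \liminf_{N\to\infty}V_N(E)\ \le\ \limsup_{N\to\infty}V_N(E)\ \le\ \frac{V^*}{1-e^{-E/\chi}} .$$
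Thus, for long periods, the least budget that achieves $V^*+\delta$ is $(\chi+o(1))\log(1/\delta)$ as $\delta\to0$.

(b) If $\chi=0$, then $V_N(E)\to V^*$ for every $E>0$.

(c) If $\chi=\infty$, there is $c>0$ such that $\liminf V_N(E_N)\ge V^*+c$ for all budgets $E_N=o(N)$.

*Proof.* Suppose $\chi<\infty$, and let $d_\lambda$ be the minimizers in (13). The envelopes $D_\lambda(t)=\gamma(1-t)^{m-1}\vartheta_\lambda d_\lambda$ satisfy (9) with $\kappa=\chi$. Lemma 5, with $p=1$, gives the upper bound in (a). Together with Proposition 2, it also gives (b).

For the lower bound in (a), let $\delta\in(0,1]$ satisfy $\liminf V_N(E)<V^*+\delta$. Along a subsequence, there are defenses with $\mathcal E\le E$ and $\mathfrak c\le V^*+\delta$. By Lemma 6, they have $\limsup\mathcal L\le c_\theta\delta^\theta$.

Lemma 7(a) therefore applies at every $t_j=t_0(1-\varepsilon)^j$, $j\ge0$, for which $c_0\sqrt{t_j}\ge c_\theta\delta^\theta$. The corresponding windows are disjoint. Their number is at least
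$$\frac{2\theta\log(1/\delta)-c'}{\log\frac1{1-\varepsilon}},$$
where $c'$ does not depend on $\delta$ or $E$. Summing over the windows, and using $\log\frac1{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}$, we obtain
$$E\ge(1-\varepsilon)^2\chi\,\big(2\theta\log(1/\delta)-c'\big).$$
Choose $\theta$ and $\varepsilon$ such that $2\theta(1-\varepsilon)^2\ge1/(1+\epsilon)$. Then every such $\delta$ is at least $c_\epsilon e^{-(1+\epsilon)E/\chi}$, for some $c_\epsilon\le1$. This proves (a).

For (c), defenses with $\mathcal E=o(N)$ are regulating. Take $\varepsilon=1/2$, and fix $\delta$ so small that $c_\theta\delta^\theta\le c_0\sqrt{t_0}$. If a subsequence had cost at most $V^*+\delta$, then Lemmas 6 and 7(b) would contradict $\mathcal E=o(N)$. ∎

The same lemmas locate the two standard architectures relative to the optimum. In both parts of the next result, the detector is arbitrary and may use the key.

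**Corollary 1.** Under Assumptions 1–4, there is $c>0$ such that the following holds.

(a) Every regulating sequence whose control laws do not use the key has $\liminf\mathfrak c\ge V^*+c$.

(b) Suppose $\chi>0$. If $d$ is a function of the key alone, and its stack satisfies $\mathbb E[dd^T]\preceq P_dI$ for a fixed $P_d$, then $\liminf\mathfrak c\ge V^*+c(1+P_d)^{-3}$. This covers zero-mean i.i.d. watermarks of any fixed power.

*Proof.* In (a), the measurements determine the inputs and hence the innovations. The attacker therefore knows $Y=\sum_{k<N/2}\Phi(k)^T\nu(k)$. It satisfies $\|Y\|_2\le1$ and $\mathbb E_0[Y\psi(Z)]\to\psi_1(1-2^{1-2m})>0$.

In (b), the state variance is bounded, so the sequence is regulating. Take $Y$ from the proof of Lemma 7, with $\varepsilon=t=1/2$. Since $d$ is independent of $\nu$ and $\psi(Z)$ has mean zero, $\mathbb E_0[Y\psi(Z)]=\psi_1\alpha^T\Phi$. This is bounded away from zero by (17). Also, $\|Y\|_2^2=O(1+P_d)$.

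In both cases, $|\psi|\le1$ implies $\mathbb E_0[Y\psi(Z)]\le\|Y\|_2\sqrt{\mathcal L}$. Hence $\liminf\mathcal L\ge c'$ in (a), and $\liminf\mathcal L\ge c'/(1+P_d)$ in (b). Lemma 6 with $\theta=1/3$ completes the proof. ∎

## VII. Numerical Evaluation

We evaluate the limiting formulas for an integrator. The numbers below are limits as $N\to\infty$, not simulation results.

Let $A=B=C=H=1$, $\Sigma_w=1$ and $\Sigma_v=2$, with state weight $1$ and input weight $2$. Then $K=L=1/2$ and $\Sigma=W=4$, and the optimal LQG cost is $4$ per step. Formula (13) gives
$$\chi=W\Sigma(K+L)^2=16 .$$
We choose $c_F\approx15.58$. The Gaussian game then has $h\approx1.96$, which is a false-alarm probability of $5\,\%$ per period. Further, $\mu_*\approx2.16$ and $V^*\approx2.74$.

If the controller does not use the key, the attacker can compute $\nu$ and send $r=-\nu$, as in [14]. This preserves the law of $(\omega,r)$ and gives $\Phi^Ta=2\Phi^Tr$. By (4), every such regulating defense has a limiting cost of at least $\mathbb E\min\{c_F,4Z^2\}\approx3.66$.

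| Defense | Extra LQG cost per period | Defender's cost $\mathfrak c$ |
|---|---|---|
| LQG controller, any randomized detector | $0$ | at least $3.66$ |
| (8), (10) with $\rho=10$ | $38.4$ | at most $3.02$ |
| (8), (10) with $\rho=100$ | $73.8$ | at most $2.77$ |
| Any regulating defense | unrestricted | at least $2.74$ |

Coming within one percent of the limit thus costs as much as about nineteen steps of nominal operation per period. Without the feedback term $\hat\xi$ in (8), the same key would cost $\chi\rho=1600$ instead of $73.8$.

## VIII. Conclusions

We studied the game between an arbitrary keyed defense and an arbitrary causal sensor attacker, for plants with spectral radius one and quadratic terminal payoffs. For long periods, and under the rank condition (11), its value is that of a static Gaussian game with a blind attacker. A linear controller that transmits a secret through the plant approaches this value at vanishing cost per step. For a scalar target, we determined the price of approaching the value, and showed that a secret kept outside the loop cannot reach it.

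The results rely on an actuator signal that the attacker cannot read, and on a payoff collected at a known time and cancelled by any alarm. They do not cover asymptotically stable or exponentially unstable plants. Future work includes attackers who choose their own end time, the sharp price for vector targets, and the value of the game when $\chi=\infty$.
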